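\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\let\le\leqq
\let\ge\geqq
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Hidden convexity and oracle complexity for approximate Pareto solutions of generalized convex vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sufficient optimality conditions for approximate Pareto solutions are commonly proved under generalized convexity, that is, invexity with a kernel no longer than the distance between the two points. We show that this assumption forces the objectives and the constraints to be convexlike, up to an arbitrarily small error and with an explicit distance estimate. For regular data on a reflexive space, the converse also holds. This yields necessary and sufficient conditions for approximate weakly Pareto solutions of problems with infinitely many constraints in Banach spaces. For smooth data, it also yields a method whose error after $Q$ oracle calls is $O(Q^{-1/3})$ in every norm and dimension, and the exponent $1/3$ cannot be improved in this generality. For Lipschitz data, we prove that even a fixed accuracy requires a number of calls exponential in the dimension.
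\end{abstract}

\section{Introduction}

We study the vector optimization problem
\begin{equation}\label{VP}\tag{VP}
\begin{split}
&\mathrm{Min}_{\,\R^m_+}\ f(x):=(f_1(x),\ldots,f_m(x))\\
&\text{s.t.}\ \ x\in C:=\{x\in\Omega\mid g_t(x)\le0,\ t\in T\}.
\end{split}
\end{equation}
Here $\Omega\ne\emptyset$ is a closed set in a Banach space $X$, the index set $T$ may be infinite, and the functions $f_i$, $i\in I:=\{1,\ldots,m\}$, and $g_t$, $t\in T$, are locally Lipschitz on $X$.

Son, Tuyen and Wen \cite{STW} derived Karush--Kuhn--Tucker (KKT) conditions for $\xi$-weakly and $\xi$-quasi-weakly Pareto solutions of \eqref{VP}. They proved that the condition for quasi solutions is sufficient when the data are \emph{generalized convex}. This notion follows Chuong and Kim \cite{CK14,CK16}. It allows the vector $y-x$ in the subgradient inequalities to be replaced by any tangent vector of length at most $\|y-x\|$. Their results leave three questions open. How far is a generalized convex problem from a convex one? Can its $\xi$-weakly Pareto solutions be characterized? And can its approximate solutions actually be computed?

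Without the bound on the length, the assumption is Hanson's invexity \cite{Hanson}. Invex families were characterized through the stationary points of their weighted sums in \cite{ML,RNM}. They satisfy a theorem of the alternative when a certain minimum is attained \cite{BRS}, and they are convexlike in the sense of Fan \cite{Fan} when the kernel satisfies additional identities \cite{MN}. On the computational side, Fatkhullin \emph{et al.} \cite{FHH,FHLW} obtained global rates for weakly convex problems that are assumed to become convex after a change of variables. Kornowski and Shamir \cite{KS} proved that it takes exponentially many oracle calls to approach an approximately stationary point of a general Lipschitz function. We know of no earlier derivative-free description of generalized convexity and of no complexity analysis of this class.

We address the three questions for data that are generalized convex at every point of $\Omega$. Write $h:=(f,(g_t)_{t\in T})$. Our basic result is that for $x,y\in\Omega$ and $\tau\in(0,1)$ there is $z\in\Omega$ with
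\[
h(z)\le(1-\tau)h(x)+\tau h(y),\qquad \|z-x\|\le\frac{\tau}{1-\tau}\|y-x\|.
\]
This holds exactly in finite dimensions. In Banach spaces it holds up to an arbitrarily small error, under a continuity assumption in $t$. No convexity, connectedness or compactness of $\Omega$ is needed. For regular data on a reflexive space, the property characterizes generalized convexity.

The first inequality leads to a characterization of $\xi$-weakly Pareto solutions. The second leads to a method that solves smooth problems to accuracy $\varepsilon$ with $O(\varepsilon^{-3})$ oracle calls. Among bounds valid in all norms, this is optimal up to a logarithm. For nonsmooth data, the analogy with convexity breaks down: a fixed accuracy in $\R^n$ requires exponentially many calls in $n$, even for randomized methods.

Section \ref{S2} collects the tools we need. Section \ref{S3} contains the hidden convexity theorem and the optimality conditions. Section \ref{S4} is devoted to the complexity of smooth and nonsmooth problems.

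\section{Preliminaries}\label{S2}

\subsection{Approximate Pareto solutions}

The relations $\le$ and $<$ between vectors are understood componentwise.

\begin{definition}[see \cite{Loridan,STW}]
Let $\xi\in\R^m_+$. A point $\bar x\in C$ is called
\begin{enumerate}[(i)]
\item a \emph{$\xi$-weakly Pareto solution} of \eqref{VP} if no $x\in C$ satisfies $f(x)+\xi<f(\bar x)$;
\item a \emph{$\xi$-quasi-weakly Pareto solution} of \eqref{VP} if no $x\in C$ satisfies $f(x)+\|x-\bar x\|\xi<f(\bar x)$.
\end{enumerate}
For $m=1$ we speak of $\xi$-solutions and $\xi$-quasi solutions.
\end{definition}

\begin{lemma}[see \cite{Ekeland}]\label{ekeland}
Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space $(M,d)$. For every $u^0\in M$ and $\eta>0$, there is $u\in M$ that satisfies $\varphi(u)\le\varphi(u^0)$ and minimizes $\varphi+\eta\,d(\cdot,u)$ on $M$.
\end{lemma}

\subsection{Normals and subdifferentials}

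We write $B(x,r)$ for closed balls and $B_{X^*}$ for the dual unit ball. The symbols $\varphi^\circ(x;d)$, $\partial\varphi(x)$, $T(x;S)$ and $N(x;S)$ denote the directional derivative, subdifferential, tangent cone and normal cone of Clarke \cite{Clarke}. The two cones are polar to each other, and the normal cone of a product is the product of the normal cones.

\begin{lemma}[see {\cite[p.~52 and Proposition 2.3.3]{Clarke}}]\label{fermat}
If $\varphi_1,\varphi_2$ are locally Lipschitz and $x$ minimizes $\varphi_1+\varphi_2$ on $S$, then $0\in\partial\varphi_1(x)+\partial\varphi_2(x)+N(x;S)$.
\end{lemma}

We say that a family $(\varphi_j)_{j\in J}$ satisfies \emph{condition $(\mathcal H)$} if
\begin{enumerate}[(i)]
\item $J$ is a compact metric space and $j\mapsto\varphi_j(x)$ is continuous for each $x$;
\item the functions $\varphi_j$ are locally Lipschitz uniformly in $j$, and $(j,x)\mapsto\varphi_j^\circ(x;d)$ is upper semicontinuous for each $d$.
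\end{enumerate}
Every finite family of locally Lipschitz functions satisfies $(\mathcal H)$.

By a measure we mean a finite nonnegative Borel measure. The set $\int_J\partial\varphi_j(x)\,d\mu$ consists of the functionals $d\mapsto\int_J\langle x_j^*,d\rangle\,d\mu$, where $x_j^*\in\partial\varphi_j(x)$ is a weak$^*$ integrable selection.

\begin{lemma}[see {\cite[Theorems 2.7.2 and 2.8.2]{Clarke}}]\label{calculus}
Suppose that $(\varphi_j)_{j\in J}$ satisfies $(\mathcal H)$.
\begin{enumerate}[\rm(i)]
\item For every measure $\mu$, one has $\partial\big(\int_J\varphi_j\,d\mu\big)(x)\subset\int_J\partial\varphi_j(x)\,d\mu$.
\item Each element of $\partial(\max_j\varphi_j)(x)$ belongs to $\int_J\partial\varphi_j(x)\,d\mu$ for some probability measure $\mu$ carried by the indices that attain the maximum at $x$.
\end{enumerate}
\end{lemma}

\section{Hidden convexity and optimality conditions}\label{S3}

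Let $J$ be the disjoint union of $I$ and $T$, and put $h_i:=f_i$ for $i\in I$ and $h_t:=g_t$ for $t\in T$.

\begin{definition}[see {\cite[Definition 3.1]{STW}}]\label{gc}
The pair $(f,g_T)$ is \emph{generalized convex on $\Omega$ at $x\in\Omega$} if, for every $y\in\Omega$ and every choice of $x_j^*\in\partial h_j(x)$, $j\in J$, there is $\nu\in T(x;\Omega)$ such that
\[
\|\nu\|\le\|y-x\|\quad\text{and}\quad\langle x_j^*,\nu\rangle\le h_j(y)-h_j(x),\ \ \forall j\in J.
\]
It is \emph{generalized convex on $\Omega$} if this holds at every $x\in\Omega$.
\end{definition}

The next lemma is the computation behind \cite[Theorem 3.3]{STW}.

\begin{lemma}\label{suff}
Let $(f,g_T)$ be generalized convex on $\Omega$. Let $\mu$ be a finitely supported measure on $J$, or any measure if $(h_j)_{j\in J}$ satisfies $(\mathcal H)$. Then, for all $y,z\in\Omega$ and $\sigma\ge0$,
\begin{equation}\label{kkt}
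0\in\int_J\partial h_j(z)\,d\mu+\sigma B_{X^*}+N(z;\Omega)
\ \Longrightarrow\ \int_J[h_j(z)-h_j(y)]\,d\mu\le\sigma\|y-z\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $(z_j^*)$ be a selection that realizes the inclusion, and take $\nu$ from Definition \ref{gc}. Normal vectors are nonpositive on $\nu$. Hence
\[
-\sigma\|y-z\|\le\int_J\langle z_j^*,\nu\rangle\,d\mu\le\int_J[h_j(y)-h_j(z)]\,d\mu.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $(f,g_T)$ be generalized convex on $\Omega$, and let $x,y\in\Omega$ and $\tau\in(0,1)$. Consider the system
\begin{equation}\label{like}
\begin{split}
&h_j(z)\le(1-\tau)h_j(x)+\tau h_j(y)+\varepsilon,\ \ \forall j\in J,\\
&\|z-x\|\le\frac{\tau}{1-\tau}\|y-x\|+\varepsilon,\qquad z\in\Omega.
\end{split}
\end{equation}
\begin{enumerate}[\rm(i)]
\item If $(h_j)_{j\in J}$ satisfies $(\mathcal H)$, then \eqref{like} has a solution for every $\varepsilon>0$.
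\item If $X$ is finite-dimensional and $T$ is arbitrary, then \eqref{like} has a solution for $\varepsilon=0$. In particular, $f(C)+\R^m_+$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $r:=\|y-x\|>0$. We encode the distance estimate by one more function, with a new index $0$:
\[
h_0(z):=-\frac1{r+\|z-x\|}.
\]
The chain rule and the triangle inequality give
\begin{equation}\label{h0}
\partial h_0(z)\subset h_0(z)^2B_{X^*}\quad\text{and}\quad h_0(z)^2\|y-z\|+h_0(z)\le0.
\end{equation}
Put $b_0:=0$ and $b_j:=h_j(y)$ for $j\in J$. On $X\times\R$, define
\[
\varphi_j(z,s):=h_j(z)-(1-s)h_j(x)-sb_j,\qquad
\Phi:=\max\Big\{0,\max_{j\in J\cup\{0\}}\varphi_j\Big\}.
\]
Fix $\alpha\in(0,\frac{1-\tau}{2r})$, and choose $\eta>0$ so small that
\begin{equation}\label{eta}
(1-\tau)(\alpha-\eta)>\frac{2\eta r}{1-\tau}.
\end{equation}

The function $\Phi(z,s)-\alpha s$ is bounded below on $\Omega\times[0,\tau]$ and vanishes at $(x,0)$. By Lemma \ref{ekeland}, there is a point $(z,s)$ of this set that satisfies $\Phi(z,s)\le\alpha s\le\alpha$ and minimizes
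\[
(z',s')\mapsto\Phi(z',s')-\alpha s'+\eta\|z'-z\|+\eta|s'-s|
\]
on it. The inequality $\varphi_0(z,s)\le\alpha$ yields
\begin{equation}\label{radius}
\|y-z\|\le r+\|z-x\|\le\Big(\frac{1-\tau}r-\alpha\Big)^{-1}\le\frac{2r}{1-\tau}.
\end{equation}

We claim that $s=\tau$. Suppose that $s<\tau$, so that $N(s;[0,\tau])\subset(-\infty,0]$. The functions that define $\Phi$ satisfy $(\mathcal H)$, and $\partial\varphi_j(z,s)=\partial h_j(z)\times\{h_j(x)-b_j\}$. By Lemmas \ref{fermat} and \ref{calculus}(ii), there are a measure $\mu$ on $J$ and a number $\mu_0\ge0$ such that
\begin{align}
&0\in\int_J\partial h_j(z)\,d\mu+\big(\mu_0h_0(z)^2+\eta\big)B_{X^*}+N(z;\Omega),\label{inz}\\
&A:=\int_J[h_j(x)-b_j]\,d\mu+\mu_0h_0(x)\ge\alpha-\eta.\label{ins}
\end{align}
Moreover, $(\mu,\mu_0)$ is carried by indices with $\varphi_j(z,s)\ge0$. For these indices,
\[
(1-s)[h_j(x)-b_j]\le h_j(z)-b_j.
\]
We integrate this inequality and then use \eqref{inz}, Lemma \ref{suff} and \eqref{h0}:
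\begin{align*}
(1-s)A&\le\int_J[h_j(z)-h_j(y)]\,d\mu+\mu_0h_0(z)\\
&\le\big(\mu_0h_0(z)^2+\eta\big)\|y-z\|+\mu_0h_0(z)\le\eta\|y-z\|.
\end{align*}
In view of \eqref{radius} and \eqref{ins}, this contradicts \eqref{eta}.

Hence $s=\tau$, and so $\varphi_j(z,\tau)\le\alpha$ for all $j\in J$. Together with the middle inequality in \eqref{radius}, this gives \eqref{like} when $\alpha$ is small enough.

(ii) For a finite set $J_0\subset J$ and $\varepsilon>0$, the solution set of \eqref{like} with $J_0$ in place of $J$ is compact. It is nonempty by (i). These sets have the finite intersection property, and any common point solves \eqref{like} with $\varepsilon=0$.
\end{proof}

We call the data \emph{regular} if, at each point of $\Omega$, every Clarke subgradient of every $h_j$ is a Fr\'echet subgradient and every Clarke normal to $\Omega$ is a Fr\'echet normal. This is the case when $\Omega$ is convex and each $h_j$ is the sum of a continuous convex function and a $C^1$ function. For regular data, Theorem \ref{main} has a converse.

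\begin{theorem}\label{equiv}
Let $X$ be reflexive, let $T$ be arbitrary, and let the data be regular. The following statements are equivalent:
\begin{enumerate}[\rm(a)]
\item $(f,g_T)$ is generalized convex on $\Omega$;
\item implication \eqref{kkt} holds for all $y,z\in\Omega$, all $\sigma\ge0$ and all finitely supported $\mu$;
\item for all $x,y\in\Omega$, $\tau\in(0,1)$, $\varepsilon>0$ and all finite $J_0\subset J$, system \eqref{like} with $J_0$ in place of $J$ has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{suff} shows that (a) implies (b). The proof of Theorem \ref{main}(i) uses generalized convexity only through \eqref{kkt}, so (b) implies (c).

Assume (c), and fix $x,y\in\Omega$, subgradients $x_j^*\in\partial h_j(x)$ and a finite set $J_0$. For $k\ge2$, let $z^k$ solve the system with $\tau=1/k$ and $\varepsilon=1/k^2$. The vectors $\nu^k:=k(z^k-x)$ satisfy $\limsup_k\|\nu^k\|\le\|y-x\|$. Hence a subsequence converges weakly to some $\nu$ with $\|\nu\|\le\|y-x\|$. By regularity,
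\[
\langle x_j^*,\nu^k\rangle\le k[h_j(z^k)-h_j(x)]+o(1)\le h_j(y)-h_j(x)+o(1),\quad j\in J_0,
\]
and $\langle x^*,\nu^k\rangle\le o(1)$ for each $x^*\in N(x;\Omega)$. Thus $\nu\in T(x;\Omega)$, and $\nu$ satisfies the inequalities of Definition \ref{gc} for $j\in J_0$. The set $T(x;\Omega)\cap B(0,\|y-x\|)$ is weakly compact, so the finite intersection property gives one $\nu$ for all $j\in J$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The equivalence of (a) and (b) is a quantitative form of the theorem of Mart\'inez-Legaz \cite{ML}; see also \cite{RNM}. The new statement is that these conditions imply (c). For regular data, (b) says that the local and global slopes of every weighted sum coincide. This is a known consequence of geodesic or approximate convexity \cite[Theorem 2.4.9]{AGS}, \cite{MS}. Theorem \ref{equiv} recovers a convexity property from it.
\item If $\Omega$ is compact, then invexity alone, without the bound on $\|\nu\|$, gives the first line of \eqref{like} with $\varepsilon=0$. Indeed, omit $h_0$ from the proof of Theorem \ref{main}(i) and take an exact minimizer, so that $\eta=0$. Then \eqref{kkt} is used only with $\sigma=0$, which needs no bound on $\nu$. The argument for part (ii) completes the proof. This may be compared with \cite{BRS}.
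\end{enumerate}
\end{remark}

We now characterize $\xi$-weakly Pareto solutions. A \emph{multiplier} is a pair $(\lambda,\mu)$, where $\lambda\in\R^m_+$ satisfies $\sum_i\lambda_i=1$ and $\mu$ is a measure on $T$. Its Lagrangian is
\[
\mathcal L(x):=\sum_{i\in I}\lambda_if_i(x)+\int_Tg_t(x)\,d\mu.
\]

\begin{theorem}\label{opt}
Let $(f,g_T)$ be generalized convex on $\Omega$ and satisfy $(\mathcal H)$. Suppose that some $\hat x\in\Omega$ has $g_t(\hat x)<0$ for all $t\in T$. For $\bar x\in C$ and $\xi\in\R^m_+$, the following statements are equivalent:
\begin{enumerate}[\rm(a)]
\item $\bar x$ is a $\xi$-weakly Pareto solution of \eqref{VP};
\item there is a multiplier with $\inf_\Omega\mathcal L\ge\langle\lambda,f(\bar x)-\xi\rangle$;
\item there are a multiplier, points $x^k\in\Omega$ and numbers $\sigma_k\ge0$ with $\sigma_k(1+\|x^k\|)\to0$ such that $\mathcal L(x^k)\ge\langle\lambda,f(\bar x)-\xi\rangle$ and
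\[
0\in\sum_{i\in I}\lambda_i\partial f_i(x^k)+\int_T\partial g_t(x^k)\,d\mu+\sigma_kB_{X^*}+N(x^k;\Omega).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). In the Banach space of continuous functions on $J$, consider the open set
\[
\mathcal D:=\{b\mid\exists x\in\Omega\ \text{such that}\ h_j(x)<b_j,\ \forall j\in J\}.
\]
It is convex by Theorem \ref{main}(i) and the compactness of $J$. By (a), it does not contain the function $\bar b$ that equals $f(\bar x)-\xi$ on $I$ and $0$ on $T$. Since $\mathcal D$ is stable under adding nonnegative functions, separation gives a nonzero measure $\pi$ with
\[
\int_Jh_j(x)\,d\pi\ge\int_J\bar b_j\,d\pi,\quad\forall x\in\Omega.
\]
Taking $x=\hat x$ shows that $\pi(I)>0$. Dividing by $\pi(I)$ gives (b). Conversely, a point $x\in C$ with $f(x)+\xi<f(\bar x)$ would violate (b).

Assume (b), and put $\mathcal L_k:=\mathcal L+\frac1k\|\cdot\|$. By Lemma \ref{ekeland}, there is $x^k\in\Omega$ that satisfies $\mathcal L_k(x^k)\le\inf_\Omega\mathcal L_k+\frac1k$ and minimizes $\mathcal L_k+\frac1k\|\cdot-x^k\|$ on $\Omega$. Since $\inf_\Omega\mathcal L_k\to\inf_\Omega\mathcal L>-\infty$, we have $\|x^k\|/k\to0$. Lemmas \ref{fermat} and \ref{calculus}(i) give (c) with $\sigma_k=2/k$.

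Finally, (c) and Lemma \ref{suff} give $\mathcal L(y)\ge\mathcal L(x^k)-\sigma_k\|y-x^k\|$ for each $y\in\Omega$. Letting $k\to\infty$ yields (b).
\end{proof}

\begin{remark}
For $\xi$-weakly Pareto solutions, \cite[Theorem 3.1]{STW} provides a necessary condition only. Theorem \ref{opt} provides an equivalence. It assumes neither the existence of exact solutions nor the weak$^*$ closedness of a convex hull.
\end{remark}

The first example below shows that the bound on $\|\nu\|$ cannot be dropped. The second shows that the factor $\tau/(1-\tau)$ is exact for $\tau\le1/2$.

\begin{example}
Let $\Omega=\R^2$, $T=\emptyset$, and
\[
f_1(x):=(1+e^{-x_1})^{-1},\qquad f_2(x):=1-f_1(x)^2+e^{x_2}.
\]
The Jacobian of $f$ is invertible everywhere, so Definition \ref{gc} holds except for the bound on $\|\nu\|$. The closure of $f(\R^2)$ contains $(0,1)$ and $(1,0)$, while $\max\{f_1,f_2\}>0.6$ everywhere. Thus the first line of \eqref{like} can fail. A point $\bar x$ with $f(\bar x)=(0.6,0.7)$ is a $\xi$-weakly Pareto solution for $\xi=(0,0.1)$. It violates Theorem \ref{opt}(b), because $\inf\langle\lambda,f\rangle\le0.5$ for every multiplier.
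\end{example}

\begin{example}\label{sharp}
Let $\Omega=\{0\}\cup[1,\infty)$, $m=1$ and $T=\emptyset$. Let $f$ be smooth, with $f(0)=0$ and $f(x)=1/x$ for $x\ge1$. Then $f$ is generalized convex on $\Omega$: take $\nu=0$ if $x=0$, $\nu=y-x$ if $x,y\ge1$, and $\nu=x$ if $x\ge1$ and $y=0$. For $x=1$, $y=0$ and $\tau\le1/2$, every $z\in\Omega$ with $f(z)\le1-\tau$ satisfies $|z-x|\ge\tau/(1-\tau)$.
\end{example}

\section{Applications to oracle complexity}\label{S4}

We use the black-box model of \cite{NY}. A method knows $\Omega$ and learns about the functions by calling an oracle at points of its choice. Only these calls are counted. An oracle is \emph{local} if its answer at $x$ is the same for any two problems whose data agree near $x$.

\subsection{Smooth semi-infinite vector optimization problems}

In this subsection, $X$ is finite-dimensional with an arbitrary norm, $T$ is arbitrary, and each gradient $\nabla h_j\colon X\to X^*$ is $L$-Lipschitz. At $x^k$, the oracle returns the linearizations
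\[
\hat h^k_j(z):=h_j(x^k)+\langle\nabla h_j(x^k),z-x^k\rangle,\quad j\in J.
\]
Put $F:=\max_if_i$. Let $x^0\in\Omega$ and $R>0$ satisfy $C\cap B(x^0,R)\ne\emptyset$.

Given an integer $Q\ge1$, set $\delta_0:=r_0:=R$, $\varepsilon_0:=0$, and $\delta_k:=RQ^{-2/3}$ for $k\ge1$. For $k=0,\ldots,Q$, put
\[
r_{k+1}:=r_k+\delta_k,\qquad\varepsilon_{k+1}:=\frac{r_k}{r_{k+1}}\varepsilon_k+L\delta_k^2,
\]
and let $x^{k+1}$ be a solution of
\begin{equation}\label{step}
\min\Big\{\max_{i\in I}\hat h_i^k(z)\ \Big|\ z\in\Omega\cap B(x^k,\delta_k),\ \ \hat h_t^k(z)\le\varepsilon_{k+1}-\tfrac L2\delta_k^2,\ t\in T\Big\}.
\end{equation}
This subproblem is convex when $\Omega$ is convex. Shifted linearized constraints of this kind were used in \cite{FHLW}.

\begin{theorem}\label{upper}
If $(f,g_T)$ is generalized convex on $\Omega$, then the iterates are well defined. With $\varepsilon:=3LR^2Q^{-1/3}$, the point $\bar x:=x^{Q+1}\in\Omega$ satisfies
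\[
g_t(\bar x)\le\varepsilon,\ \ \forall t\in T,\qquad F(\bar x)\le F(y)+\varepsilon,\ \ \forall y\in C\cap B(x^0,R).
\]
In particular, if $B(x^0,R)$ contains a minimizer of $F$ on $C$, then no $y\in C$ satisfies $f(y)+(\varepsilon,\ldots,\varepsilon)<f(\bar x)$.
\end{theorem}

\begin{proof}
Fix $y\in C\cap B(x^0,R)$. We prove by induction that, for $k\ge1$,
\begin{equation}\label{ind}
\|x^k-y\|\le r_k,\qquad g_t(x^k)\le\varepsilon_k\ \ (t\in T),\qquad F(x^k)\le F(y)+\varepsilon_k.
\end{equation}
At step $k$, there is $z\in\Omega\cap B(x^k,\delta_k)$ such that
\[
g_t(z)\le\varepsilon_{k+1}-L\delta_k^2\ \ (t\in T),\qquad F(z)\le F(y)+\varepsilon_{k+1}-L\delta_k^2.
\]
For $k=0$, take $z=y$. For $k\ge1$, apply Theorem \ref{main}(ii) to $x^k$ and $y$ with $\tau=\delta_k/r_{k+1}$, and use \eqref{ind}.

On $B(x^k,\delta_k)$ we have $|h_j-\hat h^k_j|\le\frac L2\delta_k^2$. Hence $z$ is feasible for \eqref{step}, which has a solution by compactness. Comparing this solution with $z$ gives \eqref{ind} for $k+1$. Finally,
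\[
\varepsilon_{Q+1}=\sum_{k=0}^Q\frac{r_{k+1}}{r_{Q+1}}L\delta_k^2\le\frac{2LR^3}{Q\delta_1}+QL\delta_1^2=3LR^2Q^{-1/3}.\qedhere
\]
\end{proof}

The iterates may travel a distance of order $RQ^{1/3}$, although a solution lies within distance $R$. Example \ref{sharp} suggests why: descent can lead away from a nearby minimizer. We turn this into a lower bound with the help of the following smoothing result. Below, $O(\cdot)$ hides absolute constants.

\begin{lemma}[see {\cite[Section 2]{GN}}]\label{smooth}
Let $p\in\{2,\infty\}$, $Q\ge3$ and $\Lambda:=\min\{p,\ln Q\}$. To each convex $1$-Lipschitz function $G$ on $\ell_p^Q$ one can assign a convex $1$-Lipschitz function $\mathcal SG$ with the following properties:
\begin{enumerate}[\rm(i)]
\item $G-1\le\mathcal SG\le G$, and the gradient of $\mathcal SG$ is $O(\Lambda)$-Lipschitz;
\item if $G=G'$ on $B(u,3/2)$, then $\mathcal SG=\mathcal SG'$ near $u$.
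\end{enumerate}
The operator $\mathcal S$ is an infimal convolution with a kernel invariant under signed permutations of the coordinates, so it commutes with them.
\end{lemma}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $p\in\{2,\infty\}$, $Q\ge3$ and $L,R>0$, and let $X:=\ell_2^{Q+1}\oplus_2\ell_p^Q$. Then there are a compact set $\Omega\subset X$ and a point $x^0\in\Omega$ such that the following holds. For every deterministic method that calls a local oracle $Q-1$ times and outputs $\bar x\in\Omega$, there is a function $f\colon X\to\R$ that has an $L$-Lipschitz gradient, is generalized convex on $\Omega$, attains $\min_\Omega f$ in $B(x^0,R)$, and satisfies
\[
f(\bar x)-\min_\Omega f\ge
\begin{cases}
c\,LR^2(Q\ln Q)^{-1/3},&p=\infty,\\
c\,LR^2Q^{-2/3},&p=2.
\end{cases}
\]
\end{theorem}

\begin{proof}
By scaling, it suffices to treat one pair $(L,R)$. Put
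\[
\rho:=4Q^{1+1/p},\qquad A:=16Q\rho,\qquad R_1:=(A/\Lambda)^{1/3},\qquad\psi(r):=\frac Ar-8Q.
\]
Then $1\le R_1<2\rho$ and $\psi(2\rho)=0$. Let $U:=B(0,\rho)\subset\ell_p^Q$, and define
\[
S_i:=\{re_i\mid R_1\le r\le2\rho\},\qquad\Omega:=\bigcup_{i=1}^{Q+1}S_i\times U,\qquad x^0:=(R_1e_1,0).
\]

For a permutation $\pi$ of $\{1,\ldots,Q\}$ and signs $s_k$, let
\[
G(u):=\max_k\{s_ku_{\pi(k)}-3k\},\qquad\varphi:=\mathcal SG-\min_U\mathcal SG.
\]
The subtracted constant does not depend on $(\pi,s)$. The ball $U$ contains the point with $s_ku_{\pi(k)}=-4Q$ for all $k$, and every point of $U$ has a coordinate of modulus at most $4Q$. Hence this constant lies in $[-7Q-1,-4Q-3]$. In particular, $\varphi(0)\le7Q$.

Fix a smooth function $\psi_0$ on $\R_+$ that is constant near $0$ and equals $1/r$ for $r\ge1/2$. Put $\Psi(v):=\frac A{R_1}\psi_0(\|v\|/R_1)-8Q$, so that $\Psi(v)=\psi(\|v\|)$ near each $S_i$.

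We run the method on $f^0(v,u):=\Psi(v)+\varphi(u)$ and choose $(\pi,s)$ along the way, as in \cite{NY,GN}. Denote the generated points by $(v^k,u^k)$, $k=1,\ldots,Q$, the last being $\bar x$. Let $\pi(k)$ be an unused coordinate at which $u^k$ has the largest modulus, and let $s_k$ be the sign of that coordinate. The terms of $G$ with index greater than $k$ do not affect $G$ on $B(u^k,3/2)$. Hence later choices do not change the answer at the $k$th point. Since $G(u^Q)\ge-3Q$, we obtain $f^0(\bar x)\ge\varphi(u^Q)\ge Q$.

The $R_1/2$-neighborhoods of the segments $S_i$ are disjoint. One of them, say that of $S_l$, contains no $v^k$. We place a minimizer on that segment. Let $\chi(v):=\chi_0(\mathrm{dist}(v,S_l)^2/R_1^2)$, where $\chi_0$ is a fixed smooth function equal to $1$ near $0$ and to $0$ on $[1/9,\infty)$. Let $\omega$ be the odd $C^1$ function whose derivative is $1$ on $[0,7Q]$, affine on $[7Q,9Q]$, and $0$ on $[9Q,\infty)$. Define
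\[
f(v,u):=f^0(v,u)-\chi(v)\big[\Psi(v)+\omega(\varphi(u))\big].
\]
Then $f=f^0$ near all generated points. The method therefore behaves identically on $f$, and $f(\bar x)\ge Q$.

The bracket is bounded by $O(A/R_1)=O(\Lambda R_1^2)$. Its gradient is bounded by $O(\Lambda R_1)$ and is $O(\Lambda)$-Lipschitz. The gradient of $\chi$ is bounded by $O(R_1^{-1})$ and is $O(R_1^{-2})$-Lipschitz. Thus $\nabla f$ is $O(\Lambda)$-Lipschitz.

Near $S_l\times U$, the function $f$ equals $\tilde\varphi(u):=\varphi(u)-\omega(\varphi(u))$. On $U$, the function $\tilde\varphi$ is convex, vanishes at $0$, and satisfies $\max\{0,\varphi-8Q\}\le\tilde\varphi\le\varphi$. Near the other pieces of $\Omega$, we have $f=f^0$. Hence $\min_\Omega f=0$ is attained at $(R_1e_l,0)\in B(x^0,2R_1)$.

It remains to check generalized convexity. Let $x=(re_i,u)$ and $y=(r'e_{i'},u')$ belong to $\Omega$. In each of the following cases, $\nu\in T(x;\Omega)$ and $\|\nu\|\le\|y-x\|$.
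\begin{enumerate}[(i)]
\item If $i=l$, take $\nu=(0,u'-u)$. Use the convexity of $\tilde\varphi$ and $f(y)\ge\tilde\varphi(u')$.
\item If $i,i'\ne l$, take $\nu=((r'-r)e_i,u'-u)$. Use the convexity of $\psi$ and $\varphi$.
\item If $i\ne l=i'$ and $r<2\rho$, take $\nu=(re_i,u'-u)$. Since $r\psi'(r)=-\psi(r)-8Q$, we have $\langle\nabla f(x),\nu\rangle\le\varphi(u')-8Q-f(x)\le f(y)-f(x)$.
\item If $i\ne l=i'$ and $r=2\rho$, take $\nu=(0,u^*-u)$, where $u^*$ minimizes $\varphi$ on $U$. Then $\langle\nabla f(x),\nu\rangle\le-f(x)\le f(y)-f(x)$.
\end{enumerate}
Take $R=2R_1$, and let $L$ be a large enough absolute multiple of $\Lambda$. Then $Q/(LR^2)$ is an absolute multiple of $(\Lambda Q^{1+2/p})^{-1/3}$, as required.
\end{proof}

\begin{remark}
For convex minimization, the corresponding rates are $Q^{-2}$ in Euclidean spaces and $Q^{-1}$ for general norms; see \cite{GN}. Generalized convex problems are therefore strictly harder in both settings. Theorems \ref{upper} and \ref{lower} determine the best norm-independent rate up to a logarithm. They do not determine the Euclidean exponent, which lies between $1/3$ and $2/3$. The lower bound uses a set $\Omega$ that is a finite union of convex sets, and we do not know whether it persists for convex $\Omega$.
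\end{remark}

\subsection{Nonsmooth optimization problems}

We now take $\Omega=X=\R^n$ with the Euclidean norm, $m=1$ and $T=\emptyset$. Choosing $\nu$ opposite to the subgradient shows that generalized convexity is then equivalent to
\begin{equation}\label{slope}
f(y)\ge f(x)-\|g\|\,\|y-x\|,\quad\forall x,y\in\R^n,\ \forall g\in\partial f(x).
\end{equation}

\begin{theorem}\label{exp}
There are absolute constants $\xi,c>0$ with the following property. Let $n\ge4$ and $1\le Q\le\frac18e^{c(n-3)}$. For every randomized method that uses a local oracle, there is a $2$-Lipschitz generalized convex function $f\colon\R^n\to\R$ with a minimizer in $B(0,2)$ such that, with probability at least $3/4$, none of the first $Q$ points generated is a $\xi$-solution or a $\xi$-quasi solution.
\end{theorem}

We follow the plan of Kornowski and Shamir \cite{KS}. The function looks like a cone with a hidden apex, and a channel leads down from the apex in a random direction. The new difficulty is to satisfy \eqref{slope} with constant exactly one. Along a ray on which steepest descent points straight at the apex, \eqref{slope} leaves no room for a perturbation. We therefore tilt the cone so that only two such rays remain, and we keep a convex minorant exact near both. The tilt is
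\[
\ell(x):=\tfrac1{10}\max\{2x_1-x_2,\ 4x_1+2x_2\}.
\]
Its subgradients lie on the segment between $p^1:=\frac1{10}(2e_1-e_2)$ and $p^2:=\frac1{10}(4e_1+2e_2)$, and they have norm less than $0.45$.

\begin{lemma}\label{channel}
There are absolute constants $\eta,\kappa\in(0,1/2)$ with the following property. For every $\delta>0$ and every unit vector $w\perp e_1,e_2,e_n$, there are a $2$-Lipschitz function $\Gamma$, a convex function $\Gamma_0\le\Gamma$ that is even in $x_n$, and a closed set $Z$ such that:
\begin{enumerate}[\rm(i)]
\item $\Gamma=\ell+\|\cdot\|$ on $V:=\{x\mid\|x\|>2\delta,\ \langle w,x\rangle<\frac\eta{20}\|x\|\}$;
\item $\Gamma(v)=-\eta/10$ for some unit vector $v\perp e_n$;
\item $\Gamma=\Gamma_0$ outside $Z$, and $\Gamma-\ell$ is $C^1$ near $Z$;
\item if $x\in Z$ and $g\in\partial\Gamma(x)$, then $g_n$ is a positive multiple of $x_n$, and
\[
\Gamma(y)-\Gamma(x)\ge\min\big\{\langle g,y-x\rangle,\ -(1-\kappa)\|g\|\,\|y-x\|\big\},\quad\forall y\in\R^n.
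\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the tilt.} We claim that there is an absolute constant $c_0\in(0,1/2)$ such that
\begin{equation}\label{tilt}
\|p-\langle p,x\rangle x\|\ge c_0\quad\text{whenever}\quad\|x\|=1,\ x_2\le\tfrac25,\ p\in\partial\ell(x).
\end{equation}
The square of the left side is $\|p\|^2-\langle p,x\rangle^2$. This is a continuous function of $(x_1,x_2,p)$ on a compact set independent of $n$, and it vanishes only if $x=\pm p/\|p\|$. Since $\langle p^2-p^1,p\rangle>0$ on $[p^1,p^2]$, the plus sign forces $p=p^2$ and the minus sign forces $p=p^1$. In both cases $x_2=1/\sqrt5>2/5$. This proves \eqref{tilt}. Put $\gamma:=c_0/100$ and $\kappa:=\gamma^2/4$.

\emph{Step 2: the construction.} For a unit vector $v\perp e_n$, let
\[
Z:=\{x\mid x_2\le\tfrac25\|x\|,\ |\langle v,x\rangle|\le\gamma\|x\|,\ \|x\|\ge\delta\}.
\]
Multiplying fixed cutoff functions of $x_2/\|x\|$, $\langle v,x\rangle/\|x\|$ and $\|x\|/\delta$, we obtain a smooth function $\zeta\colon\R^n\to[0,1]$ that vanishes outside $Z$ and satisfies
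\[
\zeta(x)=1\quad\text{if}\quad x_2\le\tfrac14\|x\|,\ \ |\langle v,x\rangle|\le\tfrac\gamma2\|x\|,\ \ \|x\|\ge2\delta.
\]
There is a constant $K\ge1$, independent of $n$, $v$ and $\delta$, such that
\[
\|\nabla\zeta(x)\|\le\frac K{\|x\|},\qquad\|\nabla^2\zeta(x)\|\le\frac K{\|x\|^2},\qquad\Big|\frac{\partial\zeta}{\partial x_n}(x)\Big|\le\frac{K|x_n|}{\|x\|^2}.
\]
We now fix $\eta:=\gamma^2/(300K)$ and $v:=\sqrt{1-\eta^2}\,w-\eta e_2$.

For $|\theta|<1$, consider the convex function
\[
\sigma_\theta(x):=\max\{\langle u,x\rangle\mid\|u\|\le1,\ \langle u,v\rangle\le\theta\}.
\]
It is even in $x_n$, and it equals $\|x\|$ when $\langle v,x\rangle\le\theta\|x\|$. Write $x^\perp:=x-\langle v,x\rangle v$. Off the line $\R v$, the function $\sigma_\theta$ is $C^1$, with
\begin{equation}\label{grad}
\nabla\sigma_\theta(x)=\alpha v+\sqrt{1-\alpha^2}\,\frac{x^\perp}{\|x^\perp\|},\qquad\alpha=\min\Big\{\frac{\langle v,x\rangle}{\|x\|},\theta\Big\}.
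\end{equation}
Put $\sigma^-:=\sigma_{-\eta/5}$, $\sigma^+:=\sigma_{2\eta}$ and $D:=\sigma^+-\sigma^-\ge0$. By \eqref{grad}, $D$ is $3\eta$-Lipschitz, and so $D(x)\le3\eta\|x\|$. Define
\[
\Gamma_0:=\ell+\sigma^-,\qquad\Gamma:=\Gamma_0+\zeta D.
\]
The Lipschitz constant of $\Gamma$ is at most $1.45+3\eta(1+K)\le2$, and (iii) is clear. Since $v\notin Z$, we have $\Gamma(v)=\eta/10-\eta/5$, which is (ii).

Let $x\in V$. Then $\langle v,x\rangle\le\frac\eta{20}\|x\|-\eta x_2\le2\eta\|x\|$, so $\sigma^+(x)=\|x\|$. If $\langle v,x\rangle\le-\frac\eta5\|x\|$, then also $\sigma^-(x)=\|x\|$. Otherwise $x_2<\frac14\|x\|$ and $|\langle v,x\rangle|\le2\eta\|x\|$, so $\zeta(x)=1$. In both cases (i) holds.

\emph{Step 3: proof of {\rm(iv)}.} Rescaling $x$, $y$ and $\delta$ together, we may assume that $\|x\|=1$. For some $p\in\partial\ell(x)$,
\[
g=p+(1-\zeta(x))\nabla\sigma^-(x)+\zeta(x)\nabla\sigma^+(x)+D(x)\nabla\zeta(x).
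\]
For $x\in Z$, both values of $\alpha$ in \eqref{grad} lie in $[-\gamma,\gamma]$. Hence $\|\nabla\sigma^\pm(x)-x\|\le3\gamma$, and
\begin{equation}\label{gnear}
\|g-x-p\|\le4\gamma,\qquad\tfrac12\le\|g\|\le2.
\end{equation}
The last coordinate of $\nabla\sigma^\pm(x)$ is $x_n$ times a number at least $1/2$. The last coordinate of $D(x)\nabla\zeta(x)$ has modulus at most $\gamma|x_n|$. This proves the assertion about $g_n$.

Write $y=x+td$ with $t>0$ and $\|d\|=1$. The convexity of $\ell$ and the homogeneity of $\sigma^\pm$ give
\begin{equation}\label{breg}
\Gamma(y)-\Gamma(x)\ge t\langle g,d\rangle+(1-\zeta(x))B^-+\zeta(x)B^++E,
\end{equation}
where $B^\pm:=\sigma^\pm(y)-\langle\nabla\sigma^\pm(x),y\rangle\ge0$ and
\[
E:=[\zeta(y)-\zeta(x)][D(y)-D(x)]+D(x)[\zeta(y)-\zeta(x)-t\langle\nabla\zeta(x),d\rangle].
\]
For $t\le1/2$, the bounds on the derivatives of $\zeta$ give $|E|\le12K\eta t^2$. For $t\ge1/2$, we have $|E|\le3\eta t+3\eta(1+Kt)\le12K\eta t$. In both cases,
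\begin{equation}\label{err}
|E|\le36K\eta\,\frac{t^2}{1+t}\le\frac{\gamma^2}8\,\frac{t^2}{1+t}.
\end{equation}

Suppose first that $\big\|d+g/\|g\|\big\|\ge\gamma$. Then $\langle g,d\rangle\ge-(1-\gamma^2/2)\|g\|$, and $|E|\le\gamma^2t\|g\|/4$. Thus \eqref{breg} gives $\Gamma(y)-\Gamma(x)\ge-(1-\kappa)t\|g\|$.

Suppose now that $\big\|d+g/\|g\|\big\|<\gamma$. Let $P$ be the orthogonal projection onto $\{x,v\}^\perp$. Since $|\langle p,v\rangle|\le\eta$ and $|\langle v,x\rangle|\le\gamma$, the component of $p$ along $v-\langle v,x\rangle x$ has length at most $\gamma$. By \eqref{tilt} and \eqref{gnear},
\[
\|Pp\|\ge c_0-\gamma,\qquad\|Pg\|\ge c_0-5\gamma,\qquad\|Pd\|\ge\frac{c_0-5\gamma}2-\gamma\ge\frac{c_0}4.
\]
With $\alpha$ as in \eqref{grad}, the vector $\alpha v+\sqrt{1-\alpha^2}\,y^\perp/\|y^\perp\|$ is admissible in the definition of $\sigma^\pm(y)$. Since $Py=tPd$, it follows that
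\[
B^\pm\ge\frac12\Big(\|y^\perp\|-\Big\langle\frac{x^\perp}{\|x^\perp\|},y^\perp\Big\rangle\Big)\ge\frac{\|Py\|^2}{4\|y^\perp\|}\ge\frac{c_0^2}{64}\,\frac{t^2}{1+t}.
\]
By \eqref{err}, this is at least $|E|$. Thus \eqref{breg} gives $\Gamma(y)-\Gamma(x)\ge\langle g,y-x\rangle$.
\end{proof}

The next lemma hides the apex. It is a variant of the one-dimensional construction in \cite{KS}, with slopes close to one in modulus.

\begin{lemma}\label{apex}
Let $Q\ge1$ and $\kappa\in(0,1/2)$. There are $\delta>0$ and a random convex $1$-Lipschitz function $q\colon\R\to\R$ with the following properties:
\begin{enumerate}[\rm(i)]
\item $q$ has a zero $a\in[-1,1]$, and $q(z)\ge(1-\kappa)|z-a|$ for all $z$;
\item if a method generates $z^1,\ldots,z^Q$ by calling a local oracle for $q$, then $\min_iq(z^i)>2\delta$ with probability at least $7/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M:=16Q$ and $\beta:=\kappa/(16M)$, and let $s_1,\ldots,s_M$ be independent uniform signs. For $0\le k\le M$, put
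\[
a_k:=\sum_{j=1}^ks_j\beta^j,\qquad b_k:=\sum_{j=1}^k\beta^j,\qquad q_k(z):=b_k-b_M+\Big(1-\frac{k\kappa}M\Big)|z-a_k|.
\]
Set $q:=\max_kq_k$ and $a:=a_M$. For $j>k$ we have $|a_j-a_k|\le b_j-b_k\le2\beta^{k+1}$. Hence $q(a)=0$, and (i) follows from $q\ge q_M$.

If $|z-a_k|>\beta^k/4$ and $j>k$, then
\[
q_j(z)-q_k(z)\le4\beta^{k+1}-\frac\kappa M|z-a_k|<0.
\]
In that case, $q$ is determined near $z$ by $s_1,\ldots,s_k$.

We fix the random seed of the method and disclose the signs one at a time. Suppose that $k$ signs have been disclosed and $z$ is the current point. As long as $k<M$ and $|z-a_k|\le\beta^k/4$, disclose $s_{k+1}$ and increase $k$. When this loop ends, the disclosed signs determine the answer at $z$.

The two possible values of $a_{k+1}$ are $2\beta^{k+1}$ apart. Hence each disclosure ends the loop with conditional probability at least $1/2$, and the expected total number of disclosures is at most $2Q$. By Markov's inequality, fewer than $M$ signs are disclosed with probability at least $7/8$. In that event, each $z^i$ satisfies $|z^i-a_k|>\beta^k/4$ for some $k<M$. Thus $|z^i-a|>\beta^k/8$ and $q(z^i)>\beta^M/16$. It suffices to take $\delta:=\beta^M/32$.
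\end{proof}

\begin{proof}[Proof of Theorem \ref{exp}]
Take $\eta$ and $\kappa$ from Lemma \ref{channel}, and then $q$ and $\delta$ from Lemma \ref{apex}. Let $w$ be uniform on the unit sphere of $\{e_1,e_2,e_n\}^\perp$ and independent of $q$. Define
\[
H(x):=(x_1,\ldots,x_{n-1},q(x_n)),\qquad f:=\max\{\Gamma\circ H,\ -\eta/10\}.
\]
The map $H$ is $1$-Lipschitz, so $f$ is $2$-Lipschitz. The minimum $-\eta/10$ is attained at $x^*:=v+ae_n\in B(0,2)$.

We check \eqref{slope}. It is trivial if $x$ is a minimizer, so we may assume that $f=\Gamma\circ H$ near $x$. Suppose that $H(x)\notin Z$. Then $f$ agrees near $x$ with its minorant $\Gamma_0\circ H$. This minorant is convex, because $q\ge0$ is convex and $\Gamma_0$ is convex and nondecreasing in $x_n\ge0$. Thus the ordinary subgradient inequality holds at $x$.

Suppose that $H(x)\in Z$, and let $\tilde g\in\partial f(x)$. By the sum and chain rules,
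\[
\tilde g=(g_1,\ldots,g_{n-1},sg_n)\quad\text{for some}\quad g\in\partial\Gamma(H(x)),\ s\in\partial q(x_n).
\]
Here $g_n\ge0$. If $x_n=a$, then $g_n=0$; otherwise $|s|\ge1-\kappa$. Consequently,
\[
\langle g,H(y)-H(x)\rangle\ge\langle\tilde g,y-x\rangle,\qquad(1-\kappa)\|g\|\,\|H(y)-H(x)\|\le\|\tilde g\|\,\|y-x\|.
\]
Now \eqref{slope} follows from Lemma \ref{channel}(iv).

Run the method on $f^0:=(\ell+\|\cdot\|)\circ H$, and let $x^1,\ldots,x^Q$ be the points generated. They are independent of $w$. By Lemma \ref{apex}, all of them satisfy $\|H(x^i)\|>2\delta$ with probability at least $7/8$.

For $w$ uniform on a sphere in dimension $n-3$ and a fixed $z\ne0$, the probability that $\langle w,z\rangle\ge t\|z\|$ is at most $e^{-(n-3)t^2/2}$; see \cite[Lemma 2.2]{Ball}. Take $t=\eta/20$ and $c:=\eta^2/800$. A union bound shows that all the points $H(x^i)$ lie in $V$ with probability at least $3/4$.

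On the open set $H^{-1}(V)$ we have $f=f^0\ge\frac12\|H\|$. In the event just described, the method therefore generates the same points on $f$. Moreover, $\|x^i-x^*\|\le2\|H(x^i)\|+1$, so
\[
f(x^i)-f(x^*)\ge\frac12\|H(x^i)\|+\frac\eta{10}\ge\frac\eta{10}\max\{1,\|x^i-x^*\|\}.
\]
Thus no $x^i$ is a $\xi$-solution or a $\xi$-quasi solution for $\xi:=\eta/20$. By averaging, some fixed pair $(q,w)$ gives this event probability at least $3/4$ over the randomness of the method.
\end{proof}

\begin{remark}
A search over a net of $B(0,2)$ finds a $\xi$-solution of any such problem with $e^{O(n)}$ function values, whether or not $f$ is generalized convex. The exponential order in Theorem \ref{exp} is therefore exact. For convex $f$, the subgradient method needs only $O(\xi^{-2})$ calls in every dimension \cite{NY}. Theorem \ref{exp} shows that the obstruction of \cite{KS} persists even when, for every $\sigma\ge0$, each point with a subgradient of norm at most $\sigma$ is a global $\sigma$-quasi solution.
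\end{remark}

\end{document}
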